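# The Communication Cost of Eigenvalue-Based Signal Detection Below the Spectral Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a network of $K$ sensors, with $N$ samples each, must communicate in order to detect a weak signal. The dimensions grow proportionally, and the network may use any interactive protocol, with unlimited rounds and local computation. Below the Baik–Ben Arous–Péché (BBP) threshold, we prove that a protocol with $o(KN)$ bits cannot distinguish the signal from white noise of the same total power. Energy detection is therefore optimal among all such protocols, and it is the only gain available: with unknown noise level, none of them beats guessing. A fusion center does strictly better in both cases. The bound is tight: with $\delta KN$ bits, the best blind detector has advantage of order exactly $\sqrt\delta$. Above the threshold, $O(N\log^2N)$ bits suffice for vanishing error. The proof combines a communication inequality for polynomials of Gaussian inputs with an exact expansion of the detection probability in cycle statistics.

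## I. Motivation and Related Work

Eigenvalue-based detectors improve on energy detection by using the correlations between sensors, and several of them need no knowledge of the noise level. Penna and Stańczak [1] showed how to run such detectors without a fusion center. Their decentralized power method (DPM) and decentralized Lanczos algorithm (DLA) use one average consensus (AC) on a vector of length $N$ per iteration. A few iterations give the largest eigenvalue. Tests that use the whole spectrum, such as the sphericity test and John's test, call for up to $K$ iterations, and hence for about as many numbers as there are samples in the network.

This raises the question of whether the gain over energy detection can be obtained for much less than the cost of moving the data. The question matters most for weak signals. Below the BBP threshold [2], the largest eigenvalue does not respond to the signal. The rest of the spectrum still does, and the optimal centralized detection probability tends to one as the threshold is approached [3], [4].

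We show that this part of the gain cannot be obtained cheaply by any algorithm. Below the threshold, a fixed improvement on energy detection requires a constant number of bits per sample, whereas above it reliable detection requires a vanishing number. For blind detection we find the exact order of the tradeoff between bits and performance.

Work following [1] has analyzed or accelerated particular decentralized algorithms [5]–[7]. Lower bounds are known for finding leading eigenvectors from matrix-vector products [8], and for estimating a covariance matrix from feature-split data [9]. Limits on weak detection that come from computation rather than communication are studied in [10]. To our knowledge, no earlier result bounds the receiver operating characteristic (ROC) of general interactive protocols in the subcritical regime.

The closest mathematical antecedents are the lower bounds for the Gap-Hamming problem [11] and for testing correlations [12]. They show that a *bilinear* function of two inputs is hard to learn at the scale of its fluctuations. The likelihood ratio in our problem involves polynomials of every degree. Girish, Sinha, Tal and Wu [13] treat the first two Fourier levels by following a martingale along the protocol and revealing extra information to control its increments. We borrow that viewpoint. Our extra information is a noisy copy of each input, as in stochastic localization [14], and we combine it with an unbiased polynomial estimator. This gives a bound linear in the communication for trace polynomials of any degree. Cycle expansions of spiked likelihood ratios appear in [15], and a power-matched null hypothesis is used in [16].

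Section II defines the model and states the results, and Section III collects the tools we use. Section IV gives the two protocols that attain the bounds. Section V proves the lower bound. Section VI draws the consequences for spectrum sensing, and Section VII concludes.

## II. Problem Statement

Node $k$ holds the $k$-th row $y_k^T$ of a matrix $Y\in\mathbb C^{K\times N}$. Throughout, $K,N\to\infty$ with $K/N\to c\in(0,\infty)$. The hypotheses are

$$
\mathcal H_0(v):\ Y=\sqrt v\,Z,\qquad\qquad
\mathcal H_1:\ Y=Z+\sum_{p=1}^P\sqrt{a_p}\,h_ps_p^T .
$$

The entries of the noise $Z$, the channels $h_p\in\mathbb C^K$ and the signals $s_p\in\mathbb C^N$ are independent standard complex Gaussians. This is the model of [1] with Rayleigh fading. The number of sources $P$ is fixed, and

$$
a_p=\beta_p/\sqrt{KN},\qquad \bar a=a_1+\dots+a_P,
$$

with fixed $\beta_p>0$. The SNR $a_p\|h_p\|^2$ of source $p$ tends to $\beta_p\sqrt c$, so the BBP threshold is $\beta_p=1$.

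A *detector* is a measurable function $f(Y,\omega)\in\{0,1\}$, where $\omega$ denotes random coins independent of the data. Let $\mathsf P_d$ and $\mathsf P_{fa}(v)$ be the probabilities that $f=1$ under $\mathcal H_1$ and $\mathcal H_0(v)$.

To measure communication, partition the nodes into clusters of sizes $K_1,K_2,\dots$, inside which communication is free. The detector has *cost at most $m$* if the following holds for every $\omega$ and every union $S$ of clusters. Two parties, holding the rows in $S$ and the remaining rows, have a deterministic protocol of at most $m$ bits whose transcript determines $f(Y,\omega)$. We write

$$
\delta=\frac m{KN},\qquad \eta=\sum_i\Big(\frac{K_i}K\Big)^2 .
$$

If every node is its own cluster, then $\eta=1/K$. The definition covers two standard settings.

*1) Message passing or broadcast.* Consider any scheme with a fixed schedule, including gossip with inexact consensus. If it sends $m-1$ bits between clusters in total, its cost is at most $m$. A broadcast bit is counted once.

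*2) Consensus as a primitive.* Suppose that the network performs $L$ ideal averages of real scalars. Each input is a $b$-bit word that depends arbitrarily on the node's samples, the coins and the earlier averages. The two parties can exchange their partial sums, so with single-node clusters

$$
m\le 2L\,(b+\lceil\log_2K\rceil)+1. \tag{1}
$$

Our main result says that a subcritical signal looks, to a low-cost detector, like an equal increase in the noise floor.

**Theorem 1.** *Let $\beta_1,\dots,\beta_P<1$. There is a constant $C$, depending only on $c$ and the $\beta_p$, such that every detector of cost at most $m$ satisfies*

$$
\big|\mathsf P_d-\mathsf P_{fa}(1+\bar a)\big|\le C\big(\sqrt\delta+\sqrt\eta\big)+o(1). \tag{2}
$$

*The $o(1)$ term is uniform over detectors and partitions.*

The dependence on $\delta$ is optimal, and so is the restriction $\beta_p<1$, up to the boundary point. To state this, take one source of strength $\beta$ and single-node clusters. Define the best *blind advantage*

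$$
\mathrm{Adv}(m)=\sup_{f\text{ of cost}\le m}\ \inf_{v\in[1/2,\,2]}\big(\mathsf P_d-\mathsf P_{fa}(v)\big).
$$

**Theorem 2.** *If $0<\beta<1$, there are $C',C>0$ such that, for every fixed $\delta\in(0,1]$,*

$$
C'\sqrt\delta\le\liminf\mathrm{Adv}(\delta KN)\le\limsup\mathrm{Adv}(\delta KN)\le C\sqrt\delta .
$$

*If $\beta>1$, there is $C$ such that $\mathrm{Adv}(CN\log^2N)\to1$.*

## III. Preliminaries

We identify $Z$ with the standard real Gaussian vector $\sqrt2(\operatorname{Re}Z,\operatorname{Im}Z)$. Gradients and Lipschitz constants refer to these coordinates, and tensors carry the Euclidean norm. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable, $\|\cdot\|_F$ for the Frobenius norm, and $\Phi$ for the standard normal distribution function.

### A. Wick Polynomials

The following facts are standard [17]. Let $p$ be a homogeneous polynomial of degree $d$ in standard Gaussian variables. Its Wick ordering ${:}p{:}$ is its projection on the orthogonal complement of the polynomials of lower degree. Wick ordering commutes with differentiation.

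For a real Gaussian vector $W$, we have ${:}p{:}=e^{-\Delta/2}p$. Moreover $\mathbb E\langle\Theta,{:}W^{\otimes\ell}{:}\rangle^2=\ell!\,\|\Theta\|^2$ for every symmetric tensor $\Theta$.

In the complex case, distinct Wick monomials in $Z,\bar Z$ are orthogonal. The inner product of two Wick monomials is the number of ways to match their factors. If a Wick polynomial $p$ is homogeneous of degree $j$ in the unconjugated variables, then

$$
\sum_{k,n}\|\partial p/\partial Z_{kn}\|_2^2=j\,\|p\|_2^2. \tag{3}
$$

Finally, let $\varphi$ be bounded and $g(X)=\mathbb E\varphi(\sqrt vZ+X)$. Let $D$ and $\bar D$ be the $K\times N$ matrices of commuting operators $\partial/\partial X_{kn}$ and $\partial/\partial\bar X_{kn}$. All derivatives of $g$ are bounded, $\partial_vg=\operatorname{tr}(D\bar D^T)g$, and for $p$ homogeneous of degree $d$,

$$
p(D,\bar D)\,g(X)=v^{-d/2}\,\mathbb E\big[\varphi(\sqrt vZ+X)\,{:}p(\bar Z,Z){:}\big]. \tag{4}
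$$

### B. Concentration and Information

Let $\nu_0$ be a Gaussian law with covariance at most $I$, and let $G$ be an $L$-Lipschitz map into a Euclidean space. For every law $\nu$,

$$
\|\mathbb E_\nu G-\mathbb E_{\nu_0}G\|^2\le2L^2\,\mathrm{KL}(\nu\,\|\,\nu_0). \tag{5}
$$

This follows by applying Gaussian concentration and the transportation lemma [18, Chs. 4–5] to $\langle u,G\rangle$ for each unit vector $u$.

### C. Wishart Matrices

For $K\le N$, put $\tilde R=(ZZ^H-(K+N)I)/\sqrt{KN}$. The extreme eigenvalues of $\tilde R$ converge to $\pm2$ [19]. Singular values are Lipschitz functions of $Z$. Hence, for each $b>2$, the probability that $\|\tilde R\|>b$ is exponentially small in $N$.

Let $p_j$ be the monic Chebyshev polynomial defined by $p_j(w+w^{-1})=w^j+w^{-j}$. For fixed $j\ge1$,

$$
\operatorname{Var}\operatorname{tr}p_j(\tilde R)\to j. \tag{6}
$$

See [20] and [21, Thm. 1]. The second-order condition on the dimensions in [21] is needed only for the means, since the limiting covariances depend on $c$ alone.

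Finally, let $\lambda=\lambda_{\max}(YY^H)/\sqrt{KN}$. By [19] and [22], in probability,

$$
\begin{aligned}
\lambda/v&\to e_0:=\sqrt c+1/\sqrt c+2&&\text{under }\mathcal H_0(v),\\
\lambda&\to e_1:=\sqrt c+1/\sqrt c+\beta+1/\beta&&\text{under }\mathcal H_1\text{ with }P=1,\ \beta>1.
\end{aligned}\tag{7}
$$

## IV. Proposed Algorithms

This section proves the achievability parts of Theorem 2. There is one source, with $a=\beta/\sqrt{KN}$, and neither algorithm uses the noise level.

### A. Sign-Correlation Detector

Let $n_0=\lfloor\delta K/4\rfloor$. The detector has two steps.

1. Each node $l\le n_0$ broadcasts $q_l=(\operatorname{sgn}\operatorname{Re}y_l+\mathrm i\operatorname{sgn}\operatorname{Im}y_l)/\sqrt2$, computed entrywise. All nodes form the traceless matrix $Q=\sum_{l\le n_0}(q_lq_l^H-I)$.
2. One scalar AC computes $T=\sum_{k>n_0}y_k^HQy_k$, with the summands rounded to multiples of $N^{-2}$ and clipped at $\pm N^5$. The network declares a signal if $T>0$.

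The cost is at most $\delta KN/2+O(\log N)$.

**Proposition 1.** *For fixed $\beta>0$ and $\delta\in(0,1]$, this detector has $\mathsf P_{fa}(v)\to1/2$ uniformly in $v\in[1/2,2]$, and $\liminf\mathsf P_d\ge1/2+C'\sqrt\delta$. The constant $C'>0$ depends only on $\beta$ and $c$.*

*Proof.* Given $Q$ and $s$, the vectors $y_k$ with $k>n_0$ are independent complex Gaussians. Their covariance $\Sigma$ is $vI$ under $\mathcal H_0(v)$ and $I+ass^H$ under $\mathcal H_1$. Each $y_k^HQy_k$ is a linear combination of independent exponential variables, so its fourth central moment is at most nine times its squared variance. For $Q\neq0$, the Berry–Esseen theorem gives, uniformly,

$$
\Pr(T>0\mid Q,s)=\Phi\left(\frac{\sqrt{K-n_0}\,\operatorname{tr}(Q\Sigma)}{\|\Sigma^{1/2}Q\Sigma^{1/2}\|_F}\right)+o(1). \tag{8}
$$

Rounding is negligible, because the entries of $Q$ are Gaussian integers and so $\|Q\|_F\ge1$. Clipping occurs with vanishing probability. Under $\mathcal H_0(v)$, the entry $Q_{12}$ is a simple planar random walk, so $Q\ne0$ with probability tending to one. Since $\operatorname{tr}Q=0$, the first claim follows.

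Under $\mathcal H_1$, condition on $s$ with $N/2\le\|s\|^2\le2N$ and $\max_n|s_n|^2\le2\ln N$. This event has probability tending to one. Below, $c_1,c_2,c_3$ are positive constants depending only on $\beta$ and $c$.

Given also $h_l$, put $x=\sqrt a\,h_ls$. The entries of $q_l$ are independent, with means

$$
\mu_n=\big(\operatorname{erf}(\operatorname{Re}x_n)+\mathrm i\operatorname{erf}(\operatorname{Im}x_n)\big)/\sqrt2 .
$$

We always have $|\mu_n|\le|x_n|$. If $|h_l|\le2$ and $N$ is large, then all $|x_n|\le1$, and hence $\operatorname{Re}x^H\mu\ge\|x\|^2/2$. Averaging over $h_l$ gives

$$
\mathbb E|s^Hq_l|^2-\|s\|^2=\mathbb E|s^H\mu|^2-\mathbb E\sum_n|s_n\mu_n|^2\ge2c_1aN^2 .
$$

Also $\mathbb E|s^Hq_l|^4=O(\|s\|^4+a^2\|s\|^8)=O(N^2)$. By Chebyshev's inequality, $s^HQs\ge c_1aN^2n_0$ with probability tending to one.

Next, $|\mathbb E\mu_n\bar\mu_{n'}|\le a|s_ns_{n'}|$, so

$$
\mathbb E\|Q\|_F^2\le n_0N^2+n_0^2a^2\|s\|^4\le2n_0N^2
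$$

for large $N$. Thus $\|Q\|_F\le2N\sqrt{n_0}$ with probability at least $1/2$. Since $\|\Sigma\|=O(1)$, the argument of $\Phi$ in (8) is at least

$$
c_2a^2N\sqrt{Kn_0}\ge c_3\sqrt\delta
$$

with probability $1/2-o(1)$ or more. It is nonnegative with probability $1-o(1)$. This proves the second claim. ∎

### B. Power Method with Finite Precision

Above the threshold, the DPM of [1] suffices. We use it in the form

$$
x_{i+1}=(KN)^{-1/2}\sum_k y_k\,(y_k^Hx_i),
$$

starting from a shared, uniformly random unit vector $x_0$. Each iteration is one AC of length $N$. One more scalar AC gives $\hat v=\|Y\|_F^2/(KN)$.

**Proposition 2.** *If $\beta>1$, thresholding $\|x_M\|^{1/M}/\hat v$ for a suitable $M=O(\log N)$ gives $\mathsf P_d\to1$ and $\sup_{v\in[1/2,2]}\mathsf P_{fa}(v)\to0$, at cost $O(N\log^2N)$.*

*Proof.* With probability at least $1-1/N$, the start $x_0$ has overlap at least $1/N$ with the top eigenvector. In exact arithmetic we then have

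$$
\lambda N^{-1/M}\le\|x_M\|^{1/M}\le\lambda .
$$

Choose $M=\lceil C\ln N\rceil$ with $e^{-1/C}e_1>e_0$. The estimate $\hat v$ is consistent, so by (7) any threshold strictly between $e_0$ and $e^{-1/C}e_1$ works.

With probability tending to one, $1\le\lambda=O(1)$. On this event all intermediate values and all error amplification factors are $N^{O(1)}$, while $\|x_M\|\ge1/N$. Words of $O(\log N)$ bits therefore change the statistic by $o(1)$. The cost follows from (1). ∎

## V. Error and Complexity Analysis

We now prove Theorem 1. The central objects are the *cycle statistics*

$$
F_j=(KN)^{-j/2}\,{:}\operatorname{tr}(ZZ^H)^j{:}\,,\qquad j\ge1 .
$$

The first of them is the centered energy. Sections V-A and V-B show that a low-cost detector is almost uncorrelated with each of the others. Section V-C shows that these correlations account for the entire difference between a signal and noise of equal power.

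### A. A Two-Party Inequality

Alice and Bob hold independent standard real Gaussian vectors $A$ and $B$. Fix $\sigma>0$ and put $\tau=1/(1+\sigma^2)$. Let $U_A$ multiply each Hermite polynomial of degree $i$ in $A$ by $\tau^i$, and define $U_B$ likewise. The operator

$$
\mathcal T=(I-U_A)(I-U_B)
$$

is a contraction on $L^2$. It annihilates every function that one party can compute alone.

**Proposition 3.** *Let $F(A,B)$ be a real polynomial of degree $d$. Suppose that, for $1\le\ell\le d$, the tensor $\nabla^\ell F$ is within $L^2$ distance $\varepsilon_\ell$ of an $L_\ell$-Lipschitz map. Then the transcript $\Pi$ of any deterministic $m$-bit protocol satisfies*

$$
\big\|\mathbb E[\mathcal TF\mid\Pi]\big\|_2^2\le\sum_{\ell=1}^d\frac{\sigma^{2\ell}}{\ell!}\big(8mL_\ell^2+4\varepsilon_\ell^2\big). \tag{9}
$$

*Proof.* Introduce noisy copies $\tilde A=A+\sigma W$ and $\tilde B=B+\sigma W'$, with independent standard Gaussian $W,W'$. They are used only in the analysis, and the protocol does not see them. Pad the transcript to exactly $m$ bits, let $\Pi_t$ be its first $t$ bits, and define the $\sigma$-fields

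$$
\mathcal P_t\text{ generated by }(\tilde A,\tilde B,\Pi_t),\qquad
\mathcal A_t\text{ generated by }(A,\tilde A,\tilde B,\Pi_t).
$$

Each value of $\Pi_t$ corresponds to a product set of inputs. Hence $A$ and $B$ are independent given $\mathcal P_t$. In particular, a bit sent by Alice does not change the conditional law of $B$.

Put

$$
F^\circ=F-\mathbb E[F\mid A,\tilde B]-\mathbb E[F\mid\tilde A,B]+\mathbb E[F\mid\tilde A,\tilde B].
$$

The coordinates of $A$ and $\tilde A$ have correlation $\sqrt\tau$, so $\mathbb E[F^\circ\mid A,B]=\mathcal TF$. Since $\Pi$ is a function of $(A,B)$, we get $\mathbb E[\mathcal TF\mid\Pi]=\mathbb E[F^\circ\mid\Pi]$.

The martingale $\mathcal M_t=\mathbb E[F^\circ\mid\mathcal P_t]$ starts at zero. By Jensen's inequality and orthogonality of increments,

$$
\big\|\mathbb E[\mathcal TF\mid\Pi]\big\|_2^2\le\mathbb E\mathcal M_m^2=V_A+V_B. \tag{10}
$$

Here $V_A$ is the expected sum of the squared increments at Alice's turns, and $V_B$ is the same for Bob. We bound $V_A$.

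Let $\hat F=(e^{-\sigma^2\Delta_A/2}F)(\tilde A,B)$. Taylor expansion in $W$ gives

$$
\hat F=F(A,B)+\sum_{\ell=1}^d\frac{\sigma^\ell}{\ell!}\big\langle\nabla_A^\ell F(A,B),\,{:}W^{\otimes\ell}{:}\big\rangle. \tag{11}
$$

So $\hat F$ is an unbiased estimate of $F$ that depends on $A$ only through $\tilde A$. Define

$$
e=(F-\hat F)-\mathbb E[F-\hat F\mid\mathcal A_0].
$$

Then

$$
F^\circ-e=\hat F-\mathbb E[\hat F\mid\tilde A,\tilde B]-\mathbb E[F\mid\tilde A,B]+\mathbb E[F\mid\tilde A,\tilde B]
$$

is a function of $(\tilde A,\tilde B,B)$. Its conditional expectation given $\mathcal P_t$ does not move when Alice speaks. At Alice's turns, therefore, $\mathcal M_t$ has the same increments as the martingale $\mathbb E[e\mid\mathcal P_t]$. Orthogonality and Jensen's inequality give

$$
V_A\le\big\|\mathbb E[e\mid\mathcal P_m]\big\|_2^2\le\big\|\mathbb E[e\mid\mathcal A_m]\big\|_2^2 .
$$

The noise $W$ is $\mathcal A_0$-measurable and independent of $(A,B,\tilde B,\Pi)$. By (11),

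$$
\mathbb E[e\mid\mathcal A_m]=-\sum_{\ell=1}^d\frac{\sigma^\ell}{\ell!}\big\langle\Theta_\ell,{:}W^{\otimes\ell}{:}\big\rangle,
$$

where

$$
\Theta_\ell=\mathbb E[\nabla_A^\ell F\mid A,\tilde B,\Pi]-\mathbb E[\nabla^\ell_AF\mid A,\tilde B]
$$

is independent of $W$. Hence $V_A\le\sum_\ell\sigma^{2\ell}\|\Theta_\ell\|_2^2/\ell!$.

Given $(A,\tilde B)$, the vector $B$ is Gaussian with covariance $(1-\tau)I$. Conditioning further on $\Pi$ changes its law by an expected relative entropy $I(B;\Pi\mid A,\tilde B)\le m$. Apply (5) to the Lipschitz approximation of $\nabla_A^\ell F$. The approximation error contributes at most $\varepsilon_\ell$, because a difference of nested conditional expectations is an orthogonal projection. Thus

$$
\|\Theta_\ell\|_2\le L_\ell\sqrt{2m}+\varepsilon_\ell .
$$

The same bound holds for $V_B$ by symmetry, and (10) gives (9). ∎

### B. Cycle Statistics

We first compute the size of $F_j$. With $\gamma$ the cyclic shift of $\{1,\dots,j\}$,

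$$
\operatorname{tr}(ZZ^H)^j=\sum_{k_1,\dots,k_j}\ \sum_{n_1,\dots,n_j}\ \prod_{i=1}^jZ_{k_in_i}\bar Z_{k_{\gamma(i)}n_i}. \tag{12}
$$

Let $F_j^*$ be the part of $F_j$ in which the $k_i$ lie in distinct clusters and the $n_i$ are distinct.

**Proposition 4.** *For all $j\ge1$,*

$$
\|F_j\|_2^2\le j\kappa_j,\qquad\kappa_j:=\exp\Big(\frac{j^2}{2K}+\frac{j^2}{2N}\Big).
$$

*For fixed $j\ge2$, we have $\|F_j\|_2^2\to j$ and $\|F_j-F_j^*\|_2^2\le j^3\eta+o(1)$.*

*Proof.* Match the unconjugated factors in two copies of (12) by a permutation $\pi$, and the conjugated factors by a permutation $\pi'$. The first matching determines the second set of indices from the first. The second matching then forces the column indices to be constant on the cycles of $\alpha=\pi^{-1}\pi'$. It forces the row indices to be constant on the cycles of $\alpha'=(\pi^{-1}\gamma\pi)\alpha\gamma^{-1}$.

The pair $(\alpha,\alpha')$ determines $\pi^{-1}\gamma\pi$, so it arises from at most $j$ pairs $(\pi,\pi')$. Writing $\#$ for the number of cycles,

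$$
(KN)^j\|F_j\|_2^2\le j\sum_{\alpha}N^{\#\alpha}\sum_{\alpha'}K^{\#\alpha'}=j\prod_{i=0}^{j-1}(N+i)(K+i).
$$

This proves the first bound.

For $j\ge2$, each monomial of $F_j^*$ is a product of $2j$ distinct entries. It occurs exactly $j$ times in (12), once for each rotation, and it does not occur in $F_j-F_j^*$. Uniformly random indices fail the distinctness conditions with probability at most $\binom j2(\eta+1/N)$. Hence

$$
\|F_j^*\|_2^2\ge j\Big(1-\tbinom j2(\eta+1/N)\Big).
$$

The last claim follows by orthogonality. Single-node clusters give $\|F_j\|_2^2\to j$. ∎

To apply Proposition 3, we need Lipschitz constants of order $(KN)^{-1/2}$. They must also grow slowly enough in $j$ to allow every $\beta<1$. Chebyshev polynomials provide both properties.

**Proposition 5.** *For each $r>1$ there is $C_1=C_1(r,c)\ge1$ with the following property. For every fixed $j\ge2$, there is a real polynomial $G_j$ of degree $2j$ with $\|G_j-F_j\|_2\to0$. For $1\le\ell\le2j$, the tensor $\nabla^\ell G_j$ is within $L^2$ distance $o(1)$ of a map with Lipschitz constant*

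$$
L_\ell=\frac{j\,r^j\,\ell!\,C_1^\ell}{\sqrt{KN}}. \tag{13}
$$

*Proof.* The statement is unchanged when $Z$ is replaced by $Z^H$, so assume $K\le N$. Let

$$
G_j=\operatorname{tr}p_j(\tilde R)-\mathbb E\operatorname{tr}p_j(\tilde R).
$$

Since $p_j$ is monic, the top-degree Wick component of $G_j$ is $F_j$. By (6) and Proposition 4,

$$
\|G_j-F_j\|_2^2=\|G_j\|_2^2-\|F_j\|_2^2\to0 .
$$

Fix $b\in(2,r+r^{-1})$ and let $\Omega=\{\|\tilde R\|\le b\}$. The ellipse $\mathcal E=\{w+w^{-1}:|w|=r\}$ encloses $[-b,b]$ at a positive distance. On $\Omega$, Cauchy's formula and an integration by parts give

$$
\nabla^\ell G_j=-\frac1{2\pi\mathrm i}\oint_{\mathcal E}p_j'(z)\,\nabla^\ell\log\det(zI-\tilde R)\,dz,
\qquad
\frac1{2\pi}\oint_{\mathcal E}|p_j'(z)|\,|dz|\le2jr^j. \tag{14}
$$

We linearize the determinant. With $\zeta=z+(K+N)/\sqrt{KN}$, we have $\det(zI-\tilde R)=\det H$, where

$$
H=\begin{pmatrix}\zeta I&0\\0&I\end{pmatrix}+(KN)^{-1/4}\hat Z,\qquad
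\hat Z=\begin{pmatrix}0&Z\\Z^H&0\end{pmatrix}.
$$

On $\Omega$, both $(zI-\tilde R)^{-1}$ and $(KN)^{-1/4}Z$ are bounded in operator norm. The block inversion formula therefore gives $\|H^{-1}\|\le C_0(r,c)$ for $z\in\mathcal E$.

The derivative of $\log\det H$ in directions $E_1,\dots,E_\ell$ is $(-1)^{\ell-1}(KN)^{-\ell/4}$ times a sum of $(\ell-1)!$ terms. Each term has the form

$$
\operatorname{tr}\big(H^{-1}\hat E_{i_1}\cdots H^{-1}\hat E_{i_\ell}\big).
$$

For any matrices $Q_1,\dots,Q_\ell$, the multilinear form $\operatorname{tr}(Q_1X_1\cdots Q_\ell X_\ell)$ has Euclidean norm $\prod_i\|Q_i\|_F$. The map $E\mapsto\hat E$ sends our real coordinate directions to an orthonormal family, so restricting to these directions cannot increase that norm.

Now take two points $Z,Z'\in\Omega$ at distance $\rho$ in the real coordinates. The resolvent identity gives

$$
\|H^{-1}-H'^{-1}\|_F\le C_0^2(KN)^{-1/4}\rho,
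$$

while $\|H^{-1}\|_F$ and $\|H'^{-1}\|_F$ are at most $C_0\sqrt{K+N}$. Replacing the $\ell$ factors one at a time,

$$
\big\|\nabla^\ell\log\det H-\nabla^\ell\log\det H'\big\|
\le\frac{\ell!\,C_0^{\ell+1}}{\sqrt{KN}}\left(\frac{K+N}{\sqrt{KN}}\right)^{(\ell-1)/2}\rho .
$$

With (14), this shows that $\nabla^\ell G_j$ is $L_\ell$-Lipschitz on $\Omega$ for a suitable $C_1$.

By Kirszbraun's theorem, it extends from $\Omega$ to the whole space with the same constant. The extension and $\nabla^\ell G_j$ both have $L^4$ norm polynomial in $N$. They differ only on $\Omega^c$, which has exponentially small probability. Their $L^2$ distance therefore tends to zero. ∎

A random split of the clusters now turns the two-party inequality into a statement about the whole network.

**Proposition 6.** *For each $r>1$ there is $C_2=C_2(r,c)$ such that, for fixed $j\ge2$ and uniformly over deterministic detectors $\varphi$ of cost at most $m$,*

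$$
\big|\mathbb E[\varphi(Z)F_j]\big|\le C_2\,j^4r^j\big(\sqrt\delta+\sqrt\eta\big)+o(1).
$$

*Proof.* Take $\sigma^2=1/(4jC_1^2)$. Since $\ell!\le(2j)^\ell$ for $\ell\le2j$, the constants (13) satisfy

$$
\sum_{\ell=1}^{2j}\frac{\sigma^{2\ell}L_\ell^2}{\ell!}\le\frac{j^2r^{2j}}{KN}\sum_{\ell\ge1}2^{-\ell}=\frac{j^2r^{2j}}{KN}.
$$

For a union $S$ of clusters, give Alice the rows in $S$ and Bob the other rows. Let $\mathcal T_S$ be the corresponding operator. The value of $\varphi$ is determined by an $m$-bit transcript. Proposition 3, applied to $G_j$, and the bound $\|\mathcal T_S(G_j-F_j)\|_2\to0$ give

$$
\big|\mathbb E[\varphi\,\mathcal T_SF_j]\big|\le\sqrt8\,jr^j\sqrt\delta+o(1) \tag{15}
$$

uniformly in $S$.

Put each cluster in $S$ independently with probability $1/2$, and let $\bar{\mathcal T}$ be the average of $\mathcal T_S$. This operator is diagonal on Wick monomials, with eigenvalues in $[0,1]$. A monomial of $F_j^*$ has degree two in each of $j$ distinct clusters, so its eigenvalue is

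$$
\theta_j=\mathbb E\big[(1-\tau^{2\xi})(1-\tau^{2(j-\xi)})\big],\qquad\xi\sim\mathrm{Binomial}(j,1/2).
$$

For $j\ge2$ we have $0<\xi<j$ with probability at least $1/2$. Hence

$$
\theta_j\ge\frac{(1-\tau)^2}2\ge\frac1{128\,C_1^4\,j^2}.
$$

Finally,

$$
\theta_jF_j=\bar{\mathcal T}F_j+(\theta_jI-\bar{\mathcal T})(F_j-F_j^*).
$$

Multiply by $\varphi$ and take expectations. The first term is bounded by (15). By Proposition 4, the second has $L^2$ norm at most $j^{3/2}\sqrt\eta+o(1)$. Dividing by $\theta_j$ proves the claim. ∎

### C. From Cycles to Detection

We move continuously from noise to signal while keeping the total power fixed. For $v\ge1$, $a=\beta/\sqrt{KN}$ and $0\le t\le a$, let

$$
Y_t=\sqrt{v_t}\,Z+\sqrt t\,hs^T,\qquad v_t=v+a-t .
$$

Along this path, the contribution of the energy $F_1$ cancels exactly.

**Proposition 7.** *Let $\beta<1$. For every measurable $\varphi$ with values in $[0,1]$ and every $J\ge2$,*

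$$
\big|\mathbb E\varphi(Y_a)-\mathbb E\varphi(Y_0)\big|
\le\sum_{j=2}^J\frac{\beta^j}j\sup_t\big|\mathbb E[\varphi(Y_t)F_j(Z)]\big|+\beta^J(KN)^{1/4}\sqrt{\kappa_{J+1}} .
$$

*Proof.* Let $g(X)=\mathbb E\varphi(\sqrt{v_t}Z+X)$ and $\psi(t)=\mathbb E\varphi(Y_t)$. All derivatives of $g$ below are evaluated at $X=\sqrt t\,hs^T$. For $t>0$, define

$$
w_j=\mathbb E\big[\operatorname{tr}(D\bar D^T)^j\,g\big],\qquad
u_i=t^{-1/2}\,\mathbb E\big[h^T(D\bar D^T)^iDs\;g\big].
$$

In $u_i$, the operators act only on $g$. The chain rule and the heat equation give

$$
\psi'(t)=-w_1+\operatorname{Re}u_0 .
$$

We use the complex Gaussian identity $\mathbb E[h_k\Psi]=\mathbb E[\partial\Psi/\partial\bar h_k]$, and the same identity for $s_n$. On functions of $X$,

$$
\frac\partial{\partial\bar h_k}=\sqrt t\sum_n\bar s_n\bar D_{kn},\qquad
\frac\partial{\partial\bar s_n}=\sqrt t\sum_k\bar h_k\bar D_{kn}.
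$$

Integrating by parts first in $h$ and then in $s$,

$$
\begin{aligned}
u_i&=\mathbb E\big[s^H(\bar D^TD)^{i+1}s\;g\big]\\
&=w_{i+1}+\sqrt t\,\mathbb E\big[s^H(\bar D^TD)^{i+1}\bar D^T\bar h\;g\big]
=w_{i+1}+t\,\overline{u_{i+1}} .
\end{aligned}
$$

The numbers $w_j$ are real. Iterating this identity cancels $w_1$ and leaves

$$
\psi'(t)=\sum_{j=2}^Jt^{j-1}w_j+t^J\operatorname{Re}u_J. \tag{16}
$$

By (4),

$$
w_j=v_t^{-j}(KN)^{j/2}\,\mathbb E[\varphi(Y_t)F_j(Z)].
$$

Since $v_t\ge1$, integrating the sum in (16) over $(0,a)$ gives the sum in the statement.

For the remainder, (4) gives

$$
u_J=t^{-1/2}v_t^{-J-1/2}\,\mathbb E\big[\varphi(Y_t)\,h^T\Xi s\big],\qquad\Xi={:}(\bar ZZ^T)^J\bar Z{:}\,.
$$

The entry $(J+1)\Xi_{kn}$ is the derivative of ${:}\operatorname{tr}(ZZ^H)^{J+1}{:}$ with respect to $Z_{kn}$. By independence of $h,s,Z$, identity (3) and Proposition 4,

$$
\mathbb E|h^T\Xi s|^2=\mathbb E\|\Xi\|_F^2=\frac{(KN)^{J+1}\|F_{J+1}\|_2^2}{J+1}\le(KN)^{J+1}\kappa_{J+1}.
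$$

The Cauchy–Schwarz inequality then yields

$$
\int_0^at^J|u_J|\,dt\le a^{J+1/2}(KN)^{(J+1)/2}\sqrt{\kappa_{J+1}}\le\beta^J(KN)^{1/4}\sqrt{\kappa_{J+1}} .
$$

Since $\psi$ is continuous on $[0,a]$, the proof is complete. ∎

*Proof of Theorem 1.* We replace the sources by white noise one at a time. To replace a source of strength $\beta$, condition on $\omega$ and on the channels and signals of the other remaining sources. The decision is then a deterministic function $\varphi(Y_t)$, with background noise variance $v\ge1$.

Given also $t$, $h$ and $s$, the map $Z\mapsto\varphi(Y_t)$ has cost at most $m$. Indeed, each party can rescale its rows and add a fixed matrix without communicating.

Apply Proposition 7 with $J=\lceil\ln^2N\rceil$. Then $\kappa_{J+1}\to1$, and the remainder tends to zero. Choose $r>1$ with $r\beta<1$, and fix $j_0$. For $j\le j_0$, use Proposition 6 conditionally on $h,s$. For $j_0<j\le J$, use $|\mathbb E[\varphi F_j]|\le\|F_j\|_2\le\sqrt{2j}$. The replacement changes the acceptance probability by at most

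$$
C_2\big(\sqrt\delta+\sqrt\eta\big)\sum_{j\ge2}j^3(r\beta)^j+\sum_{j>j_0}\beta^j+o(1).
$$

The first series converges, and none of the error terms depends on the detector or the partition. Let $j_0\to\infty$ sufficiently slowly. After $P$ replacements the data follow $\mathcal H_0(1+\bar a)$, which proves (2). ∎

*Proof of Theorem 2.* The upper bound is Theorem 1 with $\eta=1/K$, because $1+\bar a\in[1/2,2]$ for large $N$. The other two assertions are Propositions 1 and 2. ∎

## VI. Application to Spectrum Sensing

Theorem 1 determines the entire optimal ROC of low-cost detectors.

**Proposition 8.** *Let all $\beta_p<1$ and $\alpha\in(0,1)$. Consider detectors with $m=o(KN)$ and $\eta\to0$.*

*(i) If $\mathsf P_{fa}(1)\le\alpha$, then*

$$
\limsup\mathsf P_d\le\Phi\Big(\Phi^{-1}(\alpha)+\sum_p\beta_p\Big).
$$

*The energy detector attains this bound with one scalar AC.*

*(ii) If $\mathsf P_{fa}(v)\le\alpha$ for all $v\in[1,1+\epsilon]$, for some fixed $\epsilon>0$, then $\limsup\mathsf P_d\le\alpha$.*

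*Proof.* By Theorem 1, $\mathsf P_d=\mathsf P_{fa}(1+\bar a)+o(1)$. Since $\bar a\to0$, this gives (ii).

For (i), the Neyman–Pearson test of $\mathcal H_0(1)$ against $\mathcal H_0(1+\bar a)$ thresholds $\|Y\|_F^2$. The statistic $(\|Y\|_F^2-KN)/\sqrt{KN}$ is asymptotically normal with unit variance. Its limiting mean is $0$ under $\mathcal H_0(1)$ and $\sum_p\beta_p$ under $\mathcal H_0(1+\bar a)$. This gives the bound.

Under $\mathcal H_1$, expanding the square gives

$$
\|Y\|_F^2-\|Z\|_F^2=\sqrt{KN}\Big(\sum_p\beta_p+o(1)\Big)
$$

in probability. So the energy detector attains the bound. ∎

For one source, the optimal limiting detection probability has the form $\Phi(\Phi^{-1}(\alpha)+d)$. Table I compares our values of $d$ with the centralized values of Onatski [4, Thm. 2].

**Table I.** Optimal deflection $d$ for $\beta<1$. The values in parentheses are $\mathsf P_d$ for $\beta=0.9$ and $\alpha=0.1$.

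| Noise level | Fusion center | Any protocol with $o(KN)$ bits |
|---|---|---|
| Known | $\sqrt{-\ln(1-\beta^2)}$ (0.50) | $\beta$ (0.35) |
| Unknown | $\sqrt{-\ln(1-\beta^2)-\beta^2}$ (0.36) | $0$ (0.10) |

Three remarks follow.

*1)* The DLA uses $M(N+1)$ complex averages in $M$ iterations. By (1), with ideal AC and $b$-bit words, Proposition 8 applies whenever $M(b+\log K)=o(K)$. No processing of its output can then beat energy detection on subcritical signals. This includes the sphericity test and John's test computed from the Ritz values. Replacing the DLA by sketching, quantization or any nonlinear consensus scheme with $o(KN)$ bits does not help.

*2)* Noise uncertainty imposes an SNR wall on energy detection [23]. A fusion center has nontrivial blind detection power at every $\beta>0$. For protocols with $o(KN)$ bits, Theorem 2 shows that a wall remains, and that it lies exactly at the BBP threshold.

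*3)* The lower bounds also apply to unknown deterministic channels, as assumed in [1]. A guarantee that holds for all channels with SNRs near $\beta_p\sqrt c$ also holds on average over Rayleigh fading.

## VII. Conclusion

The BBP threshold separates two communication regimes for decentralized detection. Above it, the power method detects reliably with nearly linear communication. Below it, every fixed gain over energy detection costs a constant number of bits per sample, and the best blind advantage grows as the square root of that number. These statements hold for all interactive protocols.

We have not determined the sharp constant in the square-root law, or the cost at $\beta=1$. The proof also uses Gaussian signals and channels. Proposition 3 does not depend on the sensing model, and may be useful for other distributed tests whose likelihood ratios are approximated by polynomials.
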